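\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{thm}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newcommand{\qed}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}

\title{How many victims does sublinear-time cake cutting need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the cake-cutting problem, each of $n$ players wants a portion worth at least $1/n$ in her own measure. Ito and Ueda proposed to serve $r$ players in sublinear time, and afterwards to serve all the others, except for $v$ ``victims,'' in polynomial time. When the algorithm may choose the $r$ players, their first part takes $O(rn/v)$ time and requires $v\ge127r$. We show that the optimal time for this part, with success probability $2/3$, is
\[
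\Theta\left(r+\frac{r^2}{v+1}\right)
\]
whenever this quantity is at most a small constant times $n$, and is $\Omega(n)$ otherwise. Here time counts Robertson--Webb queries and output intervals. In particular, $r$ players can be served in sublinear time with \emph{no victims at all} if and only if $r=o(\sqrt n)$. When the $r$ players are designated in advance, with $r\to\infty$ and $r=o(n)$, we show that $(1+\gamma)r$ victims suffice in sublinear time and $(1-\gamma)r$ do not, for every fixed $0<\gamma<1$. With $\epsilon n$ victims, the admissible number of designated players rises from $\epsilon e^{\sqrt{\ln n}/7}$ to nearly $\epsilon n$.
\end{abstract}

\section{Introduction}

\subsection{What does it cost to serve a few players early?}

A cake is to be shared by $n$ players with different tastes, and $r$ of them must receive their portions before most of the others can be consulted. These early portions may contain everything that some unconsulted player likes. Ito and Ueda~\cite{IU} formalized this situation as follows.

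\medskip\noindent\textbf{The framework of Ito and Ueda:}
\begin{itemize}
\item[(1)] \textbf{Preassigning part:} $r$ players irrevocably receive fair portions, preferably in $o(n)$ time.
\item[(2)] \textbf{Completion part:} all but at most $v$ of the other players receive fair portions of the remaining cake, in $\mathrm{poly}(n)$ time. The players left out are the \emph{victims}.
\end{itemize}
The $r$ players are \emph{designated} if they are part of the input, and \emph{undesignated} if the algorithm chooses them.

In the algorithms of~\cite{IU}, the number of victims allowed is much larger than the number of players served early. Ito and Ueda asked for nontrivial lower bounds, and noted that the case of a single victim was unresolved. We determine the trade-off between time and victims for undesignated players, and the asymptotically least number of victims for designated players.

\subsection{Definition of the cake-cutting problem}

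The cake is $C=[0,1)$, and all intervals are half-open. Each player $p$ of a known set $P$, $|P|=n$, has a nonatomic probability measure $\mu_p$ on $C$. A \emph{portion} is a finite union of intervals, and portions of different players are disjoint. A portion $Z$ is \emph{fair} for $p$ if $\mu_p(Z)\ge1/n$. The measures are accessed by the Robertson--Webb queries~\cite{RW}, for an interval $I=[a,b)$:
\begin{itemize}
\item $\textsc{Cut}(I,p,\alpha)$, for $\alpha\le\mu_p(I)$, gives the least $x\ge a$ with $\mu_p([a,x))=\alpha$.
\item $\textsc{Eval}(I,p)$ gives $\mu_p(I)$.
\end{itemize}
Algorithms may draw uniform random reals. The \emph{time} of a part is the worst-case number of its queries plus the number of intervals that it outputs. Other computation is not charged, as in~\cite{IU}. Our lower bounds use the charge for output intervals. This charge changes only constant factors in the usual model in which portions must end at cut points~\cite{WS}.

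An algorithm \emph{succeeds} if both (1) and (2) are achieved. We write
\[
\nu=\frac1n\sum_{p\in P}\mu_p .
\]
A point with distribution $\nu$ is obtained by one query $\textsc{Cut}(C,p,\alpha)$, with $p\in P$ and $\alpha\in(0,1)$ uniform.

\subsection{Previous work}

Let $v=\epsilon n$, and consider constant success probability. Ito and Ueda~\cite{IU} preassign to $r\le\epsilon n/127$ undesignated players in $O(r/\epsilon)$ time, with an $O(n\log n)$ completion. For $\epsilon\le1/e$, they preassign to $r\le\epsilon e^{\sqrt{\ln n}/7}$ designated players in $O((r^2/\epsilon)\log^3(r/\epsilon))$ time, with an $O(rn\log n)$ completion. We know of no later improvement of either result.

For serving all $n$ players, Even and Paz~\cite{EvP} gave a deterministic $O(n\log n)$ algorithm. Edmonds and Pruhs~\cite{EP} gave a randomized $O(n)$ algorithm that guarantees a constant fraction of the fair value. We use the following two later results as subroutines.
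\begin{itemize}
\item \textbf{Unequal shares} (Cseh and Fleiner~\cite{CF}). Suppose that $k\ge2$ players have positive integer demands $a_1,\dots,a_k$ with sum $M$. An interval can be divided deterministically in $O(k\log M)$ time so that player $i$ gets at least the fraction $a_i/M$ of her value for it.
\item \textbf{Linear-time division} (Shah~\cite[Theorem~1]{Sh}). A randomized algorithm for $k$ players makes $O(k)$ queries in expectation and always gives each of them value at least $1/k$, using $O(k)$ intervals in total.
\end{itemize}
The second result, from a recent preprint, is used only in Theorem~\ref{th:D}. Substituting~\cite{EvP} for it adds $O(r\log r)$ to the preassigning time there.

We also borrow several ideas. Letting a player pick a random piece from her own equal partition comes from~\cite{EP}. Sampling from $\nu$ and partitioning the cake at the sampled points appear in~\cite{Sh}. Averaging over rotations of an arc appears in~\cite{BJK}. The principle that disagreement between players yields a surplus is classical~\cite{DS,Wo}.

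\subsection{Our results}

We begin with the lower bounds. They hold even if the completion part has unlimited time.

\begin{pr}\label{pr:L}
Consider a randomized algorithm that preassigns to $r\ge1$ players in time $T$ and is allowed $v\ge0$ victims.
\begin{itemize}
\item[(a)] If it succeeds with probability at least $2/3$ on every input, then $T\ge r$ and
\[
T\ge\min\left\{\frac n2,\ \frac{r^2}{2400(v+1)}\right\},
\]
even for undesignated players.
\item[(b)] Let $0<\gamma<1$. If the players are designated, $T\le\gamma n/4$ and $v\le(1-\gamma)r$, then on some input it succeeds with probability at most $e^{-\gamma^2r/16}$.
\end{itemize}
\end{pr}

Our main theorem matches (a).

\begin{thm}\label{th:U}
Let $1\le r\le n$ and $v\ge0$ be integers, let $t\ge2$, and put $\tau=r+r^2/(v+1)$. There is an algorithm that preassigns one fair interval to each of $r$ undesignated players in $O(\tau\,t\log t)$ time, and completes with at most $v$ victims in $O(n^3\log n)$ time, with success probability at least
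\[
1-\frac1t-O\left(\frac{t\tau}{n}\right).
\]
All implied constants are absolute.
\end{thm}

Taking $t=4$ shows that the optimal preassigning time is $\Theta(\tau)$ when $\tau$ is at most a small constant times $n$. For larger $\tau$ it is $\Omega(n)$ by Proposition~\ref{pr:L}. If $r=o(n)$ and $v=\epsilon n\ge r$, the time is $O(r)$, so the factor $1/\epsilon$ of~\cite{IU} disappears. For every fixed $v$, including $v=0$, sublinear time is possible exactly when $r=o(\sqrt n)$. The completion part is polynomial, as the framework requires, but it is slower than that of~\cite{IU}.

The next theorem matches (b).

\begin{thm}\label{th:D}
Fix $0<\gamma\le1$. Let $r\ge1$ players be designated, let $v$ be an integer with $(1+\gamma)r\le v\le n$, and let $t\ge1$. There is an algorithm that preassigns fair portions to these players in $O(t(r+n/v))$ time, and completes with at most $v$ victims in $O(rn\log n)$ time, with success probability at least $1-e^{-t}$. The preassigning time can be reduced to $O(tr)$ if success probability $1-r/v-e^{-t}$ is enough. The implied constants depend only on $\gamma$.
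\end{thm}

With $v=\epsilon n$ the time is $O(t(r+1/\epsilon))$ for all $r\le\epsilon n/(1+\gamma)$. This range contains the ranges of both theorems of~\cite{IU}. With $v=\lceil(1+\gamma)r\rceil$ and constant $t$, the time is sublinear whenever $r\to\infty$ and $r=o(n)$.

\subsection{Organization}

Section~\ref{sc:L} proves the lower bounds. Section~\ref{sc:U} treats undesignated players, and Section~\ref{sc:D} treats designated players. Section~\ref{sc:S} closes with open questions.

\section{Proof of Proposition~\ref{pr:L}}\label{sc:L}

It suffices to bound the success probability of a deterministic algorithm on a random input. Divide $C$ into $M$ \emph{slots} of equal length, where $M$ is sufficiently large in terms of $n$ and $\gamma$. A player is \emph{flat} if her measure is length. She is \emph{pointed} if her measure is uniform on one slot, chosen uniformly and independently.

Call a player \emph{inspected} if the preassigning part queries her or gives her an interval. At most $T$ players are inspected. We reveal a player's whole measure when she is first inspected. At the end of the preassigning part, the uninspected players are then still independent and have their original distributions.

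The preassigned set $A$ consists of at most $T$ intervals. If its length is $|A|$, it contains at least $|A|M-2T$ whole slots. An uninspected pointed player whose slot lies in $A$ is a \emph{forced victim}, since the remaining cake is worthless to her.

\medskip\noindent
(a) The output alone gives $T\ge r$. Suppose that $T<n/2$ and $T<r^2/(2400(v+1))$. Make each player independently pointed with probability $\theta=r/(20T)$, and flat otherwise. The expected number of inspected pointed players is at most $\theta T=r/20$. So with probability at least $9/10$ there are fewer than $r/2$ of them.

In that event, a correct preassignment serves more than $r/2$ flat players. Hence $|A|\ge r/(2n)$, and $A$ contains at least the fraction $r/(3n)$ of the slots. Given everything revealed, the number of forced victims is binomial with mean
\[
b\ge\frac n2\cdot\theta\cdot\frac r{3n}=\frac{r^2}{120T}>20(v+1).
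\]
By Chebyshev's inequality it is at most $v$ with probability at most $4/b<1/5$. The success probability is thus at most $1/10+1/5<2/3$, a contradiction.

\medskip\noindent
(b) Make the designated players flat and all others pointed. A correct preassignment has $|A|\ge r/n$, so $A$ contains at least the fraction $(1-\gamma/4)r/n$ of the slots. At least $(1-\gamma/4)n$ players are uninspected, and all of them are pointed. The number of forced victims is therefore binomial with mean $b\ge(1-\gamma/2)r$. Since $v\le(1-\gamma)r\le(1-\gamma/2)b$, the Chernoff bound limits the success probability to $e^{-\gamma^2b/8}\le e^{-\gamma^2r/16}$. \qed

\section{Undesignated $r$ players}\label{sc:U}

From now on, $P_r$ is the set of preassigned players, $A$ is the union of their portions, and $D=C-A$. The \emph{damage} to player $q$ is $X_q=\mu_q(A)$.

\subsection{Algorithm for Theorem~\ref{th:U}}

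A first attempt is to give $r$ random players random intervals of value $1/n$. Every player then has expected damage about $r/n$, which is just what she can afford. Two difficulties remain.

First, a player whose value is concentrated in a small region may lose all of it. If such players are rare, this seldom happens. If they are common, we find some by sampling and serve them inside their own regions, which costs the other players very little.

Second, many players may have damage slightly above $r/n$. We show that the total excess is likely to be only an $O(r/n)$ fraction of the surplus available from disagreements among the players. The completion part collects this surplus and uses it as compensation.

The points $\textsc{Cut}(C,p,j/n)$, $0<j<n$, divide $C$ into the $n$ \emph{cells} of player $p$. A \emph{ticket} is a pair $(p,J)$, where $J$ is a cell of $p$. To \emph{draw} a ticket is to choose one of the $n^2$ tickets uniformly and independently, which takes two queries. Two tickets \emph{conflict} if they have the same player or their cells intersect.

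The algorithm first divides $C$ into intervals called \emph{blocks}. A ticket $(p,J)$ is \emph{inner} if $J$ lies in a single block $B$. It is \emph{heavy} if, in addition, $\mu_p(B)>1/4$, which can be tested with one query. Put
\[
K=\lceil60t\tau/r\rceil,\qquad m=rK,\qquad \ell=\lceil4\ln(2K^2)\rceil .
\]

\noindent
\textbf{procedure} \textsc{PreassignTickets}\\
\textbf{begin}\\
1\quad Draw $4K\ell$ points from $\nu$, and divide $C$ into $4K$ blocks with $\ell$ points each;\\
2\quad Draw $m$ tickets;\\
3\quad \textbf{if} at least $2r$ are heavy \textbf{then} $L:=$ the first $2r$ heavy ones \hfill(\emph{heavy branch})\\
4\quad \textbf{else} $L:=$ a list of $2r$ newly drawn tickets; \hfill(\emph{light branch})\\
5\quad Mark each ticket of $L$ that is not inner or conflicts with an earlier ticket of $L$;\\
6\quad \textbf{if} more than $r$ tickets are marked \textbf{then stop} with failure;\\
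7\quad For each of the first $r$ unmarked tickets $(p,J)$, give $J$ to $p$;\\
\textbf{end.}

\medskip
The completion part records disagreements in the following form.

\begin{df}
A \emph{trade} for an ordered pair $(p,q)$ of players is a step function $\psi:C\to[-1,1]$ with $\int\psi\,d\mu_q=0$ and $\int\psi\,d\mu_p\ge0$. The latter integral is its \emph{gain}.
\end{df}

A trade moves shares from $q$ to $p$ where $\psi>0$, and from $p$ to $q$ where $\psi<0$. Player $q$ is indifferent to it.

\medskip\noindent
\textbf{procedure} \textsc{CompleteByTrading}\\
\textbf{begin}\\
1\quad Evaluate every $X_q$, and let $Q:=\{q\in P-P_r : X_q\le1/2\}$;\\
2\quad \textbf{if} the heavy branch was taken \textbf{then} serve $Q$ by Lemma~\ref{lm:small}\\
3\quad \textbf{else} compute the trades of Lemma~\ref{lm:find}, and serve $Q$ by Lemma~\ref{lm:use};\\
\textbf{end.}

\medskip\noindent
The procedure stops with failure if the hypotheses of the relevant lemma do not hold. The victims are the players outside $P_r\cup Q$.

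\subsection{Proof of Theorem~\ref{th:U}}

The first two lemmas turn fractional shares into portions. They are used again in Section~\ref{sc:D}.

\begin{lm}\label{lm:plan}
Let $D$ be divided into $k$ intervals. For $p\in Q$, let $s_p\ge0$ be a function on $D$ that is constant on each of them, with $\sum_ps_p\le1$. For any integer $M\ge2$, we can find in $O(kn\log M)$ time disjoint portions $Z_p\subseteq D$ with
\[
\mu_p(Z_p)\ge\int_Ds_p\,d\mu_p-\frac1M .
\]
The term $1/M$ can be omitted if all values of the $s_p$ are multiples of $1/M$.
\end{lm}

\noindent\emph{Proof}:
On each interval $I$, apply the Cseh--Fleiner algorithm with demands $\lfloor Ms_p\rfloor$, omitting players with zero demand or with $\mu_p(I)=0$. The demands sum to at most $M$, so $p$ gets value at least $\lfloor Ms_p\rfloor\mu_p(I)/M$. Now sum over $I$. \qed

\begin{lm}\label{lm:small}
Suppose that $A$ consists of $O(r)$ intervals, that $X_q<1$ for all $q\in Q$, and that $\sum_{q\in Q}1/(1-X_q)\le n-1/2$. Then all players of $Q$ can be given fair portions of $D$ in $O(rn\log n)$ time.
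\end{lm}

\noindent\emph{Proof}:
Let $s_q$ be the constant $1/(n(1-X_q))$, rounded up to a multiple of $1/(2n^2)$. These constants sum to at most $1-\frac1{2n}+\frac n{2n^2}=1$. Apply Lemma~\ref{lm:plan} with $M=2n^2$. \qed

We have $m=O(t\tau)$. For the rest of this section we may therefore assume that $m\le cn$ for a small absolute constant $c>0$, since otherwise the probability bound in Theorem~\ref{th:U} is vacuous. In particular, $n$ is large and $r\le n/2$. Put
\[
\xi=\sum_{q\in P}\left|X_q-\frac rn\right| .
\]

\begin{lm}\label{lm:use}
Let $Q\subseteq P-P_r$ satisfy $X_q\le1/2$ for all $q\in Q$, and let $D$ be divided into $O(n^2)$ intervals. For all $p,q\in Q$, let $\psi_{pq}$ be a given trade for $(p,q)$, possibly zero, that vanishes on $A$ and is constant on each of these intervals. Suppose that the total gain $g$ satisfies $g\ge128n\xi$. Suppose also that $g\ge n^{-7}/2$ or that all the trades are integer-valued. Then all players of $Q$ can be given fair portions of $D$ in $O(n^3\log n)$ time, with probability at least $1-1/n$.
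\end{lm}

\noindent\emph{Proof}:
Put
\[
N=n-r,\qquad \lambda=\frac1{4n^2},\qquad d_p=\frac{|X_p-r/n|}{N},\qquad g_p=\sum_{q\in Q}\int\psi_{pq}\,d\mu_p .
\]
These numbers can be computed with $O(n^3)$ queries. We have $0\le g_p\le n$, $\sum_pg_p=g$, and
\begin{equation}\label{eq:deficit}
\sum_{p\in Q}d_p\le\frac{2\xi}n\le\frac{\lambda g}{16}.
\end{equation}
On $D$ define
\[
s_p=\frac1N+\lambda\sum_{q\in Q}(\psi_{pq}-\psi_{qp}).
\]
Then $s_p\ge1/(2n)$ and $\sum_{p\in Q}s_p=|Q|/N\le1$. Since $\int\psi_{qp}\,d\mu_p=0$,
\begin{equation}\label{eq:value}
\int_Ds_p\,d\mu_p=\frac{1-X_p}N+\lambda g_p\ge\frac1n-d_p+\lambda g_p .
\end{equation}
It remains to pay the deficits $d_p$ out of the surpluses $\lambda g_p$.

\medskip\noindent
\emph{Case 1: $g\ge n^{-7}/2$.} Put $\eta=\lambda g/(4n)$ and
\[
s'_p=s_p+2d_p+2\eta-\lambda g_p .
\]
This is nonnegative because $\lambda g_p\le1/(4n)$. By (\ref{eq:deficit}),
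\[
\sum_ps'_p\le1+\lambda g/8+\lambda g/2-\lambda g\le1 .
\]
As $1/2\le\mu_p(D)\le1$, inequality (\ref{eq:value}) gives $\int_Ds'_p\,d\mu_p\ge1/n+\eta$. Lemma~\ref{lm:plan} with $M=\lceil1/\eta\rceil=O(n^{10})$ yields fair portions.

\medskip\noindent
\emph{Case 2: $g<n^{-7}/2$.} Now the surplus may be too small to pay for rounding. However, the trades are integer-valued, so Lemma~\ref{lm:plan} with $M=4n^2N$ has no rounding loss. It gives provisional portions $Z_p$ with
\[
\mu_p(Z_p)\ge1/n-d_p+\lambda g_p .
\]
If $g=0$, they are fair by (\ref{eq:deficit}). Assume $g>0$, and put $\omega=n^{-7}$. By (\ref{eq:deficit}), $d_p<\omega/4$.

For large $n$, the portion $Z_p$ has at most $n^4$ intervals, and $\mu_p(Z_p)\ge1/(2n)$. So one of its intervals is worth at least $1/(2n^5)\ge n\omega$ to $p$. Inside it, $p$ cuts disjoint intervals $W_{pq}$ $(q\in Q)$ with $\mu_p(W_{pq})=\omega$. Player $q$ then evaluates $W_{pq}$.

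Suppose that $\mu_q(W)<\omega/4$ for some $W=W_{pq}$. Then
\[
\one_W-\frac{\mu_q(W)}{\mu_q(D)}\one_D
\]
is a trade for $(p,q)$ with gain at least $\omega-2\mu_q(W)\ge\omega/2>g\ge128n\xi$. We discard the provisional portions and apply Case~1 to this trade alone, adding the endpoints of $W$ to the division of $D$.

Otherwise, $\mu_q(W_{pq})\ge\omega/4$ for all $p,q\in Q$. Put $y_{pq}=d_qg_p/g<\omega/4$. If $y_{pq}>0$, then $W_{pq}$ begins with
\[
\lfloor\mu_q(W_{pq})/y_{pq}\rfloor\ge\omega/(8y_{pq})
\]
consecutive intervals, each worth exactly $y_{pq}$ to $q$. A uniformly random one is found with two cut queries, and its expected value to $p$ is at most $8y_{pq}$. With probability at least $1/2$, that value is at most $16y_{pq}$. We try up to $\lceil3\log_2n\rceil$ times to find such an interval, and transfer it from $p$ to $q$. (For $p=q$ the transfer changes nothing.) With probability at least $1-1/n$ this works for all pairs.

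In her own measure, player $p$ receives $\sum_qy_{qp}=d_p$. By (\ref{eq:deficit}), she gives away at most $16\sum_qy_{pq}\le\lambda g_p$. Her final portion is therefore fair.

In both cases the time is dominated by at most two uses of Lemma~\ref{lm:plan}, each costing $O(n^3\log n)$. \qed

We next record two facts about tickets.
\begin{itemize}
\item[(T1)] Every point lies in exactly one cell of each player. So the cell $J$ of a drawn ticket contains a given point with probability $1/n$, and $\E[\mu_q(J)]=1/n$ for every $q$.
\item[(T2)] Take two families of $k$ and $k'$ intervals, each family pairwise disjoint. Independent uniform choices from them intersect with probability at most $1/k+1/k'$. Indeed, of two intersecting intervals one contains the left endpoint of the other, so at most $k+k'$ pairs intersect.
\end{itemize}

\begin{lm}\label{lm:find}
Fix any blocks, and condition on the light branch. Except with probability $O(r/n)$, either line~6 stops the algorithm, or $O(n^3)$ queries yield trades that satisfy the hypotheses of Lemma~\ref{lm:use} for the set $Q$ of \textsc{CompleteByTrading}.
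\end{lm}

\noindent\emph{Proof}:
Ask for all cells of all players. Their common refinement has at most $n^2$ intervals, which we call \emph{segments}. Both $A$ and $D$ are unions of segments. Ask every player to evaluate every segment, and put
\[
\delta_{pq}=\sum_{J\text{ a cell of }q}\left|\mu_p(J)-\frac1n\right|,\qquad \Delta=\sum_{p,q\in P}\delta_{pq}.
\]
If line~6 is passed, then
\[
\xi\le\xi':=\sum_{(q,J)\in L}\ \sum_{p\in P}\left|\mu_p(J)-\frac1n\right| .
\]
If $\Delta=0$, then $\xi=0$ and zero trades suffice. Let $\Delta>0$. The list $L$ consists of $2r$ independent uniform tickets, so $\E[\xi']=2r\Delta/n^2$. By Markov's inequality,
\begin{equation}\label{eq:xi}
\Pr[128n\xi'>\Delta/4]\le1024r/n .
\end{equation}

For each pair $p,q\in P$ we construct a family of \emph{elementary} trades, which does not depend on $L$. They are constant on segments and have three properties:
\begin{itemize}
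\item[(i)] The sum of any subfamily is a trade for $(p,q)$, and it is integer-valued if $\Delta<1/n$.
\item[(ii)] The gains in the family sum to at least $\delta_{pq}/2$.
\item[(iii)] Each elementary trade is supported on two intervals, each of which meets the cell of a drawn ticket with probability at most $3/n$.
\end{itemize}

Suppose first that $\Delta\ge1/n$. Let $W$ be the union of the segments $I$ with $\mu_p(I)>\mu_q(I)$. For all segments $I\subseteq W$ and $I'\subseteq C-W$, take
\[
\mu_q(I')\one_I-\mu_q(I)\one_{I'} .
\]
Its $\mu_q$-integral is zero, and its gain is $\mu_q(I')\mu_p(I)-\mu_q(I)\mu_p(I')\ge0$. The sum of any subfamily lies in $[0,1]$ on $W$ and in $[-1,0]$ elsewhere, which gives (i). The gains sum to
\[
\mu_p(W)-\mu_q(W)=\frac12\sum_I|\mu_p(I)-\mu_q(I)|\ge\frac{\delta_{pq}}2 ,
\]
which gives (ii). A segment meets exactly one cell of each player, which gives (iii).

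Suppose next that $\Delta<1/n$. Order the cells of $q$ as $J_1,\dots,J_n$ so that $z_i=\mu_p(J_i)$ is nondecreasing. Take
\[
\one_{J_{n+1-i}}-\one_{J_i}\qquad(1\le i\le n/2).
\]
These are trades with disjoint supports, which gives (i). Their gains sum to $\sum_i|z_i-z|$, where $z$ is a median of the $z_i$. The $z_i$ have mean $1/n$, so
\[
\delta_{pq}\le\sum_i|z_i-z|+n|z-1/n|\le2\sum_i|z_i-z| ,
\]
which gives (ii). Since $\Delta<1/n$, every player values $J_i$ below $2/n$. So $J_i$ contains at most one of her cells and meets at most three, which gives (iii).

Now \emph{cancel} an elementary trade for $(p,q)$ if one of the following happens:
\begin{itemize}
\item $p$ or $q$ is the player of a ticket in $L$;
\item $p$ or $q$ values the union of the cells in $L$ above $1/2$;
\item one of its two intervals meets a cell in $L$.
\end{itemize}
The first event has probability at most $4r/n$. The second has probability at most $8r/n$, by (T1) and Markov's inequality. The third has probability at most $12r/n$, by (iii). So the expected fraction of the total gain that is cancelled is at most $24r/n$. Except with probability $48r/n$, at least half of the total gain survives.

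Let $\psi_{pq}$ be the sum of the surviving trades for $(p,q)$. It vanishes on $A$, and it is zero unless $p,q\in Q$. By (ii) and (\ref{eq:xi}), except with probability $O(r/n)$ we have
\[
g\ge\Delta/4\ge128n\xi .
\]
Moreover, either $\Delta\ge1/n$, and then $g\ge1/(4n)\ge n^{-7}/2$, or all the trades are integer-valued. \qed

\begin{lm}\label{lm:select}
With probability at least $1-1/K$, every block $B$ satisfies $\nu(B)\le1/K$. For any fixed blocks, line~6 stops the algorithm with probability $O(m/n)$.
\end{lm}

\noindent\emph{Proof}:
Divide $C$ into $2K$ intervals of $\nu$-measure $1/(2K)$. Each receives $2\ell$ of the points of line~1 in expectation. By the Chernoff bound, all of them receive more than $\ell$ points, except with probability $2Ke^{-\ell/4}\le1/K$. In that event no block contains one of these intervals. Each block then meets at most two of them, which proves the first claim.

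Now fix the blocks. In the light branch, a ticket fails to be inner with probability at most $4K/n$, by (T1). Two tickets conflict with probability at most $3/n$, by (T2). The expected number of marked tickets is thus at most $8rK/n+6r^2/n$. By Markov's inequality, the probability of stopping is at most $8K/n+6r/n$.

Let $\beta$ be the probability that a drawn ticket is heavy. The heavy branch has probability at most $m\beta/(2r)$, so assume $\beta>0$. Given this branch, the tickets of $L$ are independent and uniform among the $\beta n^2$ heavy tickets. Two of them have the same player with probability at most $1/(\beta n)$. Furthermore,
\begin{equation}\label{eq:cells}
\mu_p(B)>1/4\quad\Longrightarrow\quad B\text{ contains at least }n/4-2\ge n/5\text{ cells of }p .
\end{equation}
Given the player and the block of a heavy ticket, its cell is uniform among these cells. By (T2), two cells in $L$ intersect with probability at most $10/n$. The expected number of marked tickets is therefore at most $2r^2/(\beta n)+20r^2/n$. The probability of taking the heavy branch and stopping is at most
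\[
\frac{m\beta}{2r}\cdot\frac{2r}{\beta n}+\frac{20r}n=O(m/n).
\]
\qed

\noindent\emph{Proof of Theorem~\ref{th:U}}:
The portions given in line~7 are disjoint, go to distinct players, and are worth $1/n$ to their owners. Fix blocks that all have $\nu$-measure at most $1/K$. For the estimates below, put $A=\emptyset$ if line~6 stops the algorithm.

\medskip\noindent
\emph{The heavy branch.} By (\ref{eq:cells}), each cell $J$ in $L$ has $\E[\nu(J)]\le5/(Kn)$. The total damage $S=\sum_{q\in P}X_q=n\nu(A)$ thus has expectation at most $10r/K$. By Markov's inequality, $S<\min\{r/4,(v+1)/2\}$ except with probability at most
\begin{equation}\label{eq:heavy}
\frac{40}K+\frac{20r}{K(v+1)} .
\end{equation}
When this bound on $S$ holds, at most $v$ players have damage above $1/2$. Also,
\[
\sum_{q\in Q}\frac1{1-X_q}\le\sum_{q\in Q}(1+2X_q)\le n-r+2S\le n-\frac12 ,
\]
so Lemma~\ref{lm:small} serves all of $Q$.

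\medskip\noindent
\emph{The light branch.} By Lemmas~\ref{lm:use} and~\ref{lm:find}, the probability of passing line~6 and then failing to serve $Q$ is $O(r/n)$. It remains to count the victims.

Call $q$ \emph{concentrated} if $\mu_q(B)>1/4$ for some block $B$, and let $hn$ be the number of concentrated players. With $\beta$ as above, (\ref{eq:cells}) gives $h\le5\beta$. If $\beta>0$, the number $Y$ of heavy tickets in line~2 is binomial and satisfies
\[
\E\left[\frac1{Y+1}\right]=\frac{1-(1-\beta)^{m+1}}{(m+1)\beta}\le\frac1{m\beta}.
\]
The light branch is the event $Y+1\le2r$, so it has probability at most $2r/(m\beta)$. Hence, also when $\beta=0$,
\begin{equation}\label{eq:h}
h\cdot\Pr[\text{light branch}]\le10/K .
\end{equation}

Condition on the light branch. By (T1), every player $q$ has $\Pr[X_q>1/2]\le4r/n$. We need a better bound when $q$ is not concentrated. Each preassigned cell lies in a block, so it is worth at most $1/4$ to such a player. Let $J_1,\dots,J_{2r}$ be the cells in $L$. Keeping only the terms of preassigned cells, we get
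\[
\sum_{i\ne j}\mu_q(J_i)\mu_q(J_j)\ge X_q^2-\frac{X_q}4 .
\]
The right side exceeds $1/8$ if $X_q>1/2$. By independence and (T1), the left side has expectation at most $4r^2/n^2$. So $\Pr[X_q>1/2]\le32r^2/n^2$.

The conditional expectation of the number of players with damage above $1/2$ is thus at most $4rh+32r^2/n$. By (\ref{eq:h}) and Markov's inequality, the probability of taking the light branch and having more than $v$ such players is at most
\begin{equation}\label{eq:light}
\frac{40r}{K(v+1)}+\frac{32r^2}{n(v+1)} .
\end{equation}

\medskip\noindent
\emph{Success probability and time.} Add (\ref{eq:heavy}), (\ref{eq:light}) and the failure probabilities from Lemmas~\ref{lm:use}--\ref{lm:select}. The total is at most
\[
\frac{41}K+\frac{60r}{K(v+1)}+O\left(\frac{t\tau}n\right)
\le\frac{60\tau}{rK}+O\left(\frac{t\tau}n\right)
\le\frac1t+O\left(\frac{t\tau}n\right).
\]
The preassigning part takes $O(K\log K+m)$ time. Since $K=O(tr)$ and $t\ge2$, we have $\log K=O(r\log t)$, so this is $O(m\log t)=O(\tau\,t\log t)$. The completion part takes $O(n^3\log n)$ time by Lemmas~\ref{lm:small}--\ref{lm:find}. \qed

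\section{Designated $r$ players}\label{sc:D}

\subsection{Algorithm for Theorem~\ref{th:D}}

The designated players first divide the whole cake among themselves, provisionally. Each of them keeps only a random $r/n$ fraction of her share. Every point is then preassigned with probability at most $r/n$, so the expected total damage is at most $r$. We make several such trials and compare them on a sample from $\nu$. Put
\[
u=t+2,\qquad \rho=\frac vn,\qquad k=\left\lceil\frac{4u}\gamma\right\rceil,\qquad s=\left\lceil\frac{72(u+\ln k)}{\gamma^2\rho}\right\rceil .
\]

\noindent
\textbf{procedure} \textsc{PreassignArcs}\\
\textbf{begin}\\
1\quad Find disjoint portions $H_p$ with $\mu_p(H_p)\ge1/r$ for $p\in P_r$, with $O(r)$ intervals in all;\\
2\quad \textbf{comment} write $F_p(x)=\mu_p(H_p\cap[0,x))/\mu_p(H_p)$;\\
3\quad \textbf{for} $i=1,\dots,k$ and $p\in P_r$ \textbf{do}\\
4\qquad Draw $\theta$ uniformly from $[0,1)$;\\
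5\qquad $A^i_p:=\{x\in H_p : (F_p(x)-\theta)\bmod1<r/n\}$;\\
6\quad \textbf{enddo}\\
7\quad Draw $s$ points from $\nu$, and choose $i$ so that $A^i=\bigcup_pA^i_p$ contains the fewest of them;\\
8\quad Give $A^i_p$ to $p$ for every $p\in P_r$;\\
\textbf{end.}

\medskip
Line~1 runs Shah's algorithm on $P_r$. A run is abandoned once it exceeds twice the bound on its expected number of queries, and at most $\lceil2u\rceil$ runs are made. So line~1 takes $O(tr)$ time and fails with probability at most $2^{-2u}\le e^{-u}$. Each $p$ then evaluates the intervals of $H_p$. After that, each set $A^i_p$ is found with two cut queries.

The completion part evaluates every $X_q$. It declares the $v$ most damaged players of $P-P_r$ to be victims, and serves the set $Q$ of the others by Lemma~\ref{lm:small}. If $v\ge n-r$, it has nothing to do.

\subsection{Proof of Theorem~\ref{th:D}}

The sharp constant comes from the following lemma: one victim pays for one unit of total damage.

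\begin{lm}\label{lm:victims}
If the preassigned portions are fair and $\nu(A)\le v/n$, then the completion part succeeds.
\end{lm}

\noindent\emph{Proof}:
Assume $v<n-r$. The players of $P_r$ value $A$ positively, so
\[
\sum_{q\notin P_r}X_q<n\nu(A)\le v .
\]
Let $x$ be the least damage among the victims. Then $vx<v$, so $x<1$. Every $q\in Q$ has $X_q\le x$, and $\sum_{q\in Q}X_q\le v-vx$. Hence
\[
\sum_{q\in Q}\frac1{1-X_q}=|Q|+\sum_{q\in Q}\frac{X_q}{1-X_q}
\le(n-r-v)+\frac{v-vx}{1-x}=n-r\le n-1 ,
\]
and Lemma~\ref{lm:small} applies. \qed

\noindent\emph{Proof of Theorem~\ref{th:D}}:
Suppose that line~1 succeeds, and fix its output. Under $\mu_p$ conditioned on $H_p$, the value $F_p(x)$ is uniform on $[0,1]$. Thus $\mu_p(A^i_p)=(r/n)\mu_p(H_p)\ge1/n$, so every trial gives disjoint fair portions. Each trial uses $O(r)$ intervals.

A point of $H_p$ lies in $A^i_p$ with probability $r/n$. Therefore
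\begin{equation}\label{eq:mean}
\E[\nu(A^i)]\le\frac rn\le\frac\rho{1+\gamma}.
\end{equation}
Call trial $i$ \emph{good} if $\nu(A^i)\le(1-\gamma/3)\rho$, and \emph{bad} if $\nu(A^i)>\rho$. Since $1-\gamma/3\ge1/(1+\gamma/2)$, Markov's inequality shows that a trial is good with probability at least
\[
1-\frac{1+\gamma/2}{1+\gamma}\ge\frac\gamma4 .
\]
The trials are independent, so some trial is good except with probability $e^{-\gamma k/4}\le e^{-u}$.

Fix the trials, and one good trial among them. We use the Chernoff bounds for a binomial variable $Y$ and $y>0$:
\[
\Pr[Y\ge\E Y+y]\le e^{-y^2/(2\E Y+2y/3)},\qquad
\Pr[Y\le\E Y-y]\le e^{-y^2/(2\E Y)} .
\]
The good trial contains at least $(1-\gamma/6)\rho s$ sample points with probability at most $e^{-\gamma^2\rho s/72}\le e^{-u}/k$. The same bound applies to the probability that a given bad trial contains at most $(1-\gamma/6)\rho s$ sample points. So line~7 selects a bad trial with probability at most $e^{-u}$.

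By Lemma~\ref{lm:victims}, the algorithm fails with probability at most $3e^{-u}\le e^{-t}$. The preassigning time is $O(tr+kr+s)=O(t(r+n/v))$. The completion part uses $O(rn)$ queries to find the damages, and $O(rn\log n)$ time in Lemma~\ref{lm:small}.

For the faster variant, make one trial and omit the sample. This takes $O(tr)$ time. By (\ref{eq:mean}) and Markov's inequality, $\nu(A)>v/n$ has probability at most $r/v$. \qed

\section{Summary}\label{sc:S}

In the sublinear range and for success probability $2/3$, preassigning to $r$ undesignated players with $v$ victims takes $\Theta(r+r^2/(v+1))$ time. Victims can thus be avoided in sublinear time exactly when $r=o(\sqrt n)$. For designated players, with $r\to\infty$ and $r=o(n)$, sublinear time costs asymptotically one victim per player served.

Two questions remain. Can the completion part of Theorem~\ref{th:U} run in nearly linear time? And what is the trade-off if only queries are charged, so that the preassigned portions may consist of arbitrarily many intervals?

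\end{document}
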